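# A Linear-Time Algorithm for Lossless Tree-Sparse Projection

Claude

*Autonomous unpublished manuscript*

***Abstract*—The central step in tree-sparse recovery is to project a length-$n$ signal onto the rooted subtrees with $k$ nodes. The exact dynamic program takes $O(nk)$ time, and the known near-linear algorithms with worst-case guarantees all lose a factor in the error.**

**We show that the error need not be relaxed at all. On a $d$-ary wavelet tree, a deterministic $O(n)$-time algorithm returns a subtree with at most $k+(1+o(1))\log_d k$ nodes whose error is at most that of the best $k$-node subtree. On an arbitrary tree, the same holds with $ck$ nodes for any fixed $c>1$. We also give a conditional lower bound of matching order: with $o(\log k)$ extra nodes, the problem on perfect binary trees is as hard as testing an upper bound on a $(\max,+)$-convolution.**

## I. Introduction

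The large wavelet coefficients of a piecewise smooth signal tend to form a rooted subtree of the wavelet tree. Model-based compressive sensing (CS) uses this fact to recover such signals from $O(k)$ measurements [1]. Each iteration of the recovery requires a *tree-projection*: given $x\in\mathbb R^n$, find a rooted subtree $\Omega$ with $k$ nodes that minimizes $\|x-x_\Omega\|_p$.

Dynamic programming solves this problem in $O(nk)$ time [2], which is too slow for large images. Hegde, Indyk, and Schmidt [3, Theorem 2] obtained near-linear time by relaxing both the sparsity and the error. Their algorithm returns up to $ck$ nodes, and its error is within a factor $(1+\frac1{c-1}+\delta)^{1/p}$ of the optimum. For fixed $p$ and $\delta$ it runs in $O(n\log(kr))$ time, where $r$ is the dynamic range of $x$. Later work removed the loss in sparsity but kept a factor $1+\varepsilon$ in the error, at a cost that grows with $1/\varepsilon$ [5–7].

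In this paper, we remove the loss in the error and improve the other two parameters of [3] at the same time. Our projections are *lossless*: their error never exceeds that of the best $k$-node subtree. On wavelet trees, our algorithm takes $O(n)$ time and memory and uses at most $\lceil\log_d(k\log k)\rceil$ extra nodes. For a $512\times512$ image with $k=10^4$, this means nine extra coefficients. More generally, we give a trade-off that starts at the exact $O(nk)$ bound and in which each extra node divides the runtime by about $d$. Table I lists the main bounds.

| Algorithm | Trees | Error factor | Nodes | Runtime |
|---|---|---|---|---|
| [2] | $d$-ary | $1$ | $k$ | $O(nk)$ |
| [8] with [9] | any | $1$ | $k$ | $O(n^{2-\gamma})$, small $\gamma>0$ |
| [3] | any | $(1+\frac1{c-1}+\delta)^{1/p}$ | $ck$ | $O(n\log(kr))$ |
| [6] | $d$-ary | $1+\varepsilon$ | $k$ | $O(\varepsilon^{-1}n(\log\log\log n)^2)$ |
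| [7] | any | $1+\varepsilon$ | $k$ | $\widetilde O(n/\varepsilon)$ |
| **Theorem 1(a)** | $d$-ary | $1$ | $k+\lceil\log_d(k\log k)\rceil$ | $O(n)$ |
| **Theorem 1(b)** | any | $1$ | $ck$ | $O(n+\frac n{c-1})$ |
| **Theorem 1(c)** | any | $1$ | $k+\lceil(nk)^{1/3}\rceil$ | $O(n\log k)$ |

TABLE I. Guarantees for tree-projection. The second row assumes polynomially bounded integer weights.

Unlike the schemes of [5–7], our algorithm may exceed the budget $k$. We show that a fast lossless algorithm must do so, unless a basic convolution problem has an almost linear-time algorithm. Under this assumption, the number of extra nodes needed for near-linear time on perfect binary trees is $\Theta(\log k)$. To our knowledge, no such hardness result was known for these trees, even for exact projection.

The main idea is to apply the Lagrangian relaxation only inside shallow clusters of the tree, and to keep the constraints between clusters exact. Each cluster then contributes concave functions, which a dynamic program can process in $O(k)$ time per cluster. We round all selected clusters together, so we pay for the height of one cluster only once.

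## II. Background

### A. Tree-Sparsity

The coefficients of $x$ are the nodes of a rooted tree $T$. We fix $1\le p<\infty$ and $2\le k\le n$, and write $w_i=|x_i|^p$ and $w(S)=\sum_{i\in S}w_i$. Arithmetic operations and comparisons on weights have unit cost. Logarithms have base 2 unless indicated.

A set of nodes in a forest is *rooted* if it is closed under taking parents. The empty set is rooted. The *height* of a forest is the largest number of edges on a root-to-leaf path. For a constant $d\ge2$, a tree is *balanced $d$-ary* if every node has at most $d$ children and the height is at most $\log_dn+O(1)$. This includes the usual wavelet trees.

Let $\mathrm{OPT}_k$ be the largest weight of a rooted set with at most $k$ nodes. A *lossless projection with slack $s$* is a rooted set $\widehat\Omega$ with
$$|\widehat\Omega|\le k+s\qquad\text{and}\qquad w(\widehat\Omega)\ge \mathrm{OPT}_k .\tag{1}$$
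The second condition says that $\|x-x_{\widehat\Omega}\|_p\le\|x-x_\Omega\|_p$ for every rooted $\Omega$ with at most $k$ nodes.

### B. Projection Algorithms

Relaxations of tree-projection go back to Baraniuk and Jones [10] and Donoho [11]. The algorithm of [3] performs a binary search over the Lagrange multiplier, and a variant runs in $O(n\log n)$ time [4]. Near-linear $(1+\varepsilon)$-approximations with exactly $k$ nodes are due to Backurs, Indyk, and Schmidt [5] and to Huang, Jin, Li, and Wang [6]. The latter reach linear time for fixed $\varepsilon$ and $k\le n^{1-\Omega(1)}$. Mucha, Węgrzycki, and Włodarczyk [7] improved the dependence on $\varepsilon$ for general trees.

The closest precursor of guarantee (1) is due to Linhares and Swamy [12, Theorem 3.1]. They round the linear program for tree knapsack in polynomial time and lose only one chain of nodes. In our terms, this corresponds to a slack of about the height of the whole tree. Lemma 2 below is a linear-time counterpart of their result. The cluster relaxation is what makes our slack independent of the height of $T$.

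### C. Convolutions

The $(\max,+)$-convolution of sequences $a$ and $b$ has entries $\max_i(a_i+b_{j-i})$. If one sequence is concave, the SMAWK algorithm computes it in linear time [13]. This is a standard tool for knapsack problems [14].

Our lower bound starts from the following problem, which we call MAXTRIPLE. Given sequences $a^0,a^1,a^2$ with indices $0,\dots,L-1$ and entries in $\{0,\dots,W\}$, maximize
$$a^0_{i_0}+a^1_{i_1}+a^2_{i_2}\qquad\text{subject to}\qquad i_0+i_1+i_2=L-1 .$$
Reversing and complementing the third sequence turns this into a test of whether $a_i+b_j\le c_{i+j}$ for all $i+j<L$. Cygan et al. [8] show that an $O(L^\alpha)$-time algorithm for this test computes general $(\max,+)$-convolutions in $\widetilde O(L^{1+\alpha/2})$ time. Alman and Vassilevska Williams [9] recently gave the first truly subquadratic algorithms for these problems, with exponents very close to 2. The known reduction from convolution to exact tree-projection [5] uses long paths and does not apply to wavelet trees.

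## III. Lossless Tree-Sparse Approximation

For a forest $F$ with nonnegative weights, define
$$\Phi_F(\lambda)=\max_{S\text{ rooted in }F}\big(w(S)-\lambda|S|\big),\qquad g_F(j)=\min_{\lambda\ge0}\big(\Phi_F(\lambda)+\lambda j\big)\quad(j\ge0).$$
A set attaining $\Phi_F(\lambda)$ is *$\lambda$-optimal*, and $g_F$ is the *envelope* of $F$. The envelope is concave and nondecreasing, with $g_F(0)=0$ and $g_F(j)=w(F)$ for $j\ge|F|$. The definitions also give
$$g_F(|S|)\ge w(S)\ \text{ for rooted }S,\qquad g_{F\sqcup F'}(j+j')\ge g_F(j)+g_{F'}(j'),\tag{2}$$
where the second inequality uses $\Phi_{F\sqcup F'}=\Phi_F+\Phi_{F'}$.

We first solve and round the relaxation for one budget $j$. We then tabulate envelopes and combine them in a dynamic program.

### A. Finding the Lagrange multiplier

A *bracket* for $j$ consists of a number $\lambda\ge0$ and two $\lambda$-optimal sets $S^-\subseteq S^+$ with $|S^-|\le j\le|S^+|$. A bracket determines a piece of the envelope:
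$$g_F(u)=w(S^-)+\lambda(u-|S^-|)\qquad\text{for }|S^-|\le u\le|S^+|.\tag{3}$$
Indeed, the right side equals $\Phi_F(\lambda)+\lambda u\ge g_F(u)$. The reverse inequality holds at both endpoints by (2), and between them by concavity.

To find a bracket, we adapt the prune-and-search method that Carlson and Eppstein [15] developed for maximum-mean subtrees.

**Lemma 1.** *For any real $j$ with $0<j<|F|$, a bracket can be found in $O(|F|)$ time.*

*Proof:* The function $\psi(\lambda)=\Phi_F(\lambda)+\lambda j$ is convex on $\mathbb R$. It is strictly decreasing for $\lambda<0$ and tends to infinity as $\lambda\to\infty$. Its minimizers therefore form a compact interval in $[0,\infty)$.

We will contract nodes, so give each node a size $\sigma_v>0$, initially 1, and measure sets by total size. Put $y_v=w_v-\lambda\sigma_v$. As in [3, 11], one bottom-up pass computes
$$b_v=y_v+\sum_{u\text{ child of }v}\max(0,b_u).$$
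The smallest $\lambda$-optimal set $S^-$ consists of the nodes whose entire root path has $b>0$. The largest, $S^+$, consists of those whose root path has $b\ge0$. The right and left derivatives of $\Phi$ at $\lambda$ are minus the sizes of $S^-$ and $S^+$, respectively. Hence one pass *tests* $\lambda$: it shows that $\lambda$ minimizes $\psi$, or tells on which side all minimizers lie. At a minimizer, a pass over the original forest gives a bracket.

We maintain an open interval $I$ containing all minimizers, a forest $F'$, and an affine function $\alpha$ such that $\psi=\alpha+\Phi_{F'}$ on $I$. Initially $I=\mathbb R$, $F'=F$, and $\alpha(\lambda)=\lambda j$. Testing a point of $I$ costs $O(|F'|)$, and for other points the answer is already known.

At least half of the nodes of $F'$ have at most one child. Let $\mu$ be the median of their ratios $w_v/\sigma_v$, and test $\mu$. If it is a minimizer, stop. Otherwise, shrink $I$ to one side of $\mu$ and apply the corresponding rule to these nodes.

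- If $I\subseteq(-\infty,\mu)$, each node $v$ with ratio at least $\mu$ has $y_v>0$ throughout $I$. Every optimal set contains $v$ if it contains the parent of $v$, so we contract that edge. If $v$ is a root, it belongs to every optimal set.
- If $I\subseteq(\mu,\infty)$, each node $v$ with ratio at most $\mu$ has $y_v<0$ throughout $I$. No optimal set contains $v$ without its only child, so we contract that edge. If $v$ is a leaf, it belongs to no optimal set.

All optimal sets satisfy these constraints, so we may impose them simultaneously. Contraction adds weights and sizes. In the first case, we then remove each contracted node that contains a forced root and add its $y$-value, an affine function of $\lambda$, to $\alpha$. In the second case, we remove each contracted node that contains an excluded leaf.

A round takes $O(|F'|)$ time, using linear-time selection, and eliminates at least $|F'|/4$ nodes. The forest cannot become empty, since $\psi$ is not affine on any open interval containing all its minimizers. So the search finds a minimizer in total time $O(|F|)$. ∎

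### B. Rounding the relaxation

The sets $S^-$ and $S^+$ may differ greatly in size. A depth-first traversal interpolates between them with little loss.

**Lemma 2.** *Let $F$ have height at most $t$, and let $j\ge0$ be an integer. In linear time, one can find a rooted set $S$ with $|S|\le j+t$ and $w(S)\ge g_F(j)$.*

*Proof:* Return $\emptyset$ if $j=0$, and $F$ if $j\ge|F|$. Otherwise, compute a bracket. If $|S^+|\le j+t$, return $S^+$, which suffices by (3).

In the remaining case, list $D=S^+\setminus S^-$ in preorder, and let $Q$ consist of the first $j+t-|S^-|$ nodes. Return the rooted set $S=S^-\cup Q$.

Put $y_v=w_v-\lambda$. For $u\in D$, let $D_u$ consist of $u$ and its descendants in $S^+$. Then $D_u\subseteq D$. Since $S^+\setminus D_u$ is rooted and $S^+$ is $\lambda$-optimal, we have $y(D_u)\ge0$.

Let $z$ be the first node of $D$ outside $Q$. If $u\in Q$ is not an ancestor of $z$, then $D_u\subseteq Q$. Thus $Q$ is a disjoint union of sets $D_u$ and at most $t$ ancestors of $z$. Every node has $y_v\ge-\lambda$, so $y(Q)\ge-\lambda t$. By (3),
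$$w(S)=w(S^-)+\lambda|Q|+y(Q)\ge w(S^-)+\lambda(j-|S^-|)=g_F(j).\qquad∎$$

### C. Tabulating the envelope

Computing a whole envelope amounts to sorting, which we cannot afford in linear time. We therefore compute only the values we need. For $\varepsilon\in[0,1]$, define a grid by $j_0=0$ and $j_{i+1}=\lfloor(1+\varepsilon)(j_i+1)\rfloor$. For $\varepsilon=0$, the grid contains all nonnegative integers.

Let $\widetilde g_F$ interpolate $g_F$ linearly between grid points. This function is concave and nondecreasing. For an integer $j\ge0$, the first grid point that is at least $j$ is at most $(1+\varepsilon)j$. Hence
$$\widetilde g_F(j)\le g_F(j)\le\widetilde g_F\big(\lfloor(1+\varepsilon)j\rfloor\big).\tag{4}$$

**Lemma 3.** *Let $N=|F|$ and $K\ge2$. The values $\widetilde g_F(0),\dots,\widetilde g_F(K)$ can be computed in time $O(N+K+\min\{N,K\}\log K)$ if $\varepsilon=0$, and in time $O(N/\varepsilon+K)$ if $\varepsilon>0$.*

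*Proof:* We split the forest at optimal sets, as in the decomposition method of Fujishige [16]. We claim that if $S$ is $\lambda$-optimal with $\lambda\ge0$, then
$$g_F(j)=g_S(j)\ \ (j\le|S|),\qquad g_F(j)=w(S)+g_{F\setminus S}(j-|S|)\ \ (j\ge|S|).\tag{5}$$

Let $S'$ be $\mu$-optimal. Comparing $S$ with $S\cup S'$ and $S\cap S'$ gives $w(S'\setminus S)\le\lambda|S'\setminus S|$ and $w(S\setminus S')\ge\lambda|S\setminus S'|$. So $S\cap S'$ is $\mu$-optimal if $\mu\ge\lambda$, and $S\cup S'$ is $\mu$-optimal if $\mu\le\lambda$. Consequently, $\Phi_F(\mu)$ equals $\Phi_S(\mu)$ for $\mu\ge\lambda$, and equals $w(S)-\mu|S|+\Phi_{F\setminus S}(\mu)$ for $\mu\le\lambda$.

All three functions are everywhere at least $w(S)-\mu|S|$, with equality at $\mu=\lambda$. After adding $\mu j$, we may therefore restrict their minimization to $\mu\ge\lambda$ when $j\le|S|$, and to $\mu\le\lambda$ when $j\ge|S|$. This proves (5).

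Call a grid point *needed* if it is less than $N$ and, in the case $\varepsilon=0$, at most $K$. We compute the needed values recursively. A call receives a forest $F'$ that represents $g_F$ on an interval of length $|F'|$, via (5). It finds a bracket for $|F'|/2$ and fills in the values covered by (3). It then recurses on $S^-$ and $F'\setminus S^+$, omitting any call whose interval has no needed point in its interior. A call costs $O(|F'|)$. The calls at depth $i$ have internally disjoint intervals of length at most $\ell_i=N/2^i$.

If $\varepsilon=0$, these intervals have total length at most $\min\{N,K+\ell_i\}$. The depths with $\ell_i\ge K$ cost $O(N)$ in total. Each of the $O(\log K)$ other depths costs $O(\min\{N,K\})$.

If $\varepsilon>0$, consecutive positive grid points have ratio at least $1+\varepsilon\ge2^\varepsilon$. So at most $1+i/\varepsilon$ grid points lie in $[\ell_i,N]$. An interval containing a smaller grid point lies in $[0,2\ell_i]$. The total length at depth $i$ is thus at most $(3+i/\varepsilon)\ell_i$, which sums to $O(N/\varepsilon)$.

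Finally, $g_F=w(F)$ from $N$ onward, and interpolation takes $O(K)$ time. ∎

### D. A dynamic program over clusters

A *$t$-clustering* partitions $T$ into connected clusters of height at most $t$, such that at most one node of each cluster has a child outside it. This node is the *exit* of the cluster. If there is none, we use the cluster's root as its exit. The *spine* is the path from the cluster's root to its exit.

The clusters themselves form a tree. Number them $C_1,\dots,C_m$ in preorder, and let $\mathrm{next}(a)$ be the first index after $a$ and all its descendants. In the manner of Johnson and Niemi [17], we build a directed graph on $\{1,\dots,m+1\}$. Each arc $e$ carries a *forced set* $P_e$ and a *free forest* $F_e$. Two arcs leave each $a\le m$:

- The *open* arc goes to $a+1$. Its forced set is the spine of $C_a$, and its free forest is the rest of $C_a$.
- The *closed* arc goes to $\mathrm{next}(a)$. Its forced set is empty, and its free forest is $C_a$.

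Alg. 1 finds the best path in this graph, with every free forest replaced by its envelope. A maximum over an empty range is $-\infty$.

---
**Algorithm 1** (LOSSLESSTREE). Input: $w$, $k$, a $t$-clustering, and $\varepsilon\in[0,1]$.

1. Set $K=\lfloor(1+\varepsilon)k\rfloor$ and tabulate $\widetilde g_{F_e}$ on $\{0,\dots,K\}$ for every arc $e$.
2. Set $D_{m+1}(j)=0$ for $0\le j\le K$.
3. For $a=m,\dots,1$ and $0\le j\le K$, set
$$D_a(j)=\max_{e=(a,a')}\ \max_{0\le i\le j-|P_e|}\Big(w(P_e)+\widetilde g_{F_e}(i)+D_{a'}(j-|P_e|-i)\Big).$$
4. Trace back a path $\pi$ and budgets $(i_e)_{e\in\pi}$ attaining $D_1(K)$.
5. Apply Lemma 2 to $F=\bigsqcup_{e\in\pi}F_e$ and $j=\sum_{e\in\pi}i_e$, obtaining $S$.
6. Return $\widehat\Omega=S\cup\bigcup_{e\in\pi}P_e$.
---

**Lemma 4.** *LOSSLESSTREE returns a rooted set with at most $(1+\varepsilon)k+t$ nodes and weight at least $\mathrm{OPT}_k$. Its runtime is $O(n+mk+\min\{n,mk\}\log k)$ if $\varepsilon=0$, and $O(n/\varepsilon+mk)$ if $\varepsilon>0$.*

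*Proof:* We first show that the rooted sets of $T$ are exactly the sets
$$\bigcup_{e\in\pi}(P_e\cup S_e),\tag{6}$$
where $\pi$ is a path from $1$ to $m+1$ and each $S_e$ is rooted in $F_e$.

A path visits a cluster exactly when it takes the open arcs of all proper ancestors of that cluster. The root of a cluster is a child of the exit of its parent cluster, and an open arc forces this exit. So every set (6) is rooted. Conversely, given a rooted set $\Omega$, take the open arc whenever the current exit is in $\Omega$, and the closed arc otherwise. The skipped clusters are disjoint from $\Omega$, so $\Omega$ has the form (6).

Write an optimal support in this form, and give arc $e$ the budget $\lfloor(1+\varepsilon)|S_e|\rfloor$. These budgets and the sizes of the forced sets sum to at most $K$. By (2) and (4), $D_1(K)\ge\mathrm{OPT}_k$.

The output has the form (6), so it is rooted. The forest in step 5 has height at most $t$, which gives $|\widehat\Omega|\le\sum_{e\in\pi}(|P_e|+i_e)+t\le K+t$. By Lemma 2, (2), and (4),
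$$w(\widehat\Omega)\ \ge\ \sum_{e\in\pi}w(P_e)+g_F(j)\ \ge\ \sum_{e\in\pi}\big(w(P_e)+\widetilde g_{F_e}(i_e)\big)\ =\ D_1(K).$$

The free forests have total size at most $2n$, so Lemma 3 bounds the cost of step 1. Step 3 consists of at most $2m$ convolutions with concave sequences and takes $O(mk)$ time [13]. Step 4 takes $O(k)$ time per arc, and step 5 takes $O(n)$ time. ∎

Choosing the clusters now gives our main result.

**Theorem 1.** *Let $s\ge0$ be an integer. A lossless projection with slack $s$ can be computed deterministically*

*(a) on balanced $d$-ary trees in time $O\big(n+nk/d^s+\min\{n,\,nk/d^s\}\log k\big)$;*

*(b) on all trees in time $O\big(n+nk/(s+1)\big)$;*

*(c) on all trees in time $O\big(n\log k+n^2k/(s+1)^3\big)$.*

*In particular, $O(n)$ time suffices for $s=\lceil\log_d(k\log k)\rceil$ on balanced $d$-ary trees, and for $s=\lfloor(c-1)k\rfloor$ on all trees when $c>1$ is fixed.*

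*Proof:* (a) Let $h$ be the height of $T$. If $s\ge h$, apply Lemma 2 to $T$ with $j=k$. Otherwise, each node at depth $h-s$ forms a cluster with its descendants, and each shallower node is a cluster by itself. This is an $s$-clustering with $m\le2d^{h-s}=O(n/d^s)$. Apply Lemma 4 with $\varepsilon=0$.

(b) For $s=0$, use singleton clusters and $\varepsilon=0$. For $s>k$, use slack $k$ instead. So assume $1\le s\le k$, and put $t=\lfloor s/2\rfloor$. We use a standard tree partition in the style of Frederickson [18].

Going bottom-up, mark a node if it forms a set of more than $t$ nodes together with the descendants it reaches through unmarked nodes only. These sets are disjoint, so at most $n/(t+1)$ nodes are marked. Also mark the root, and then all lowest common ancestors of marked nodes. The last step at most doubles the number of marks. All of this takes $O(n)$ time.

Each component of unmarked nodes has at most $t$ nodes. At most one marked node has its parent in the component, since the lowest common ancestor of two such nodes would lie in the component. If there is such a marked node, the component becomes a cluster. Otherwise, the component joins the cluster of the marked node directly above it.

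This is a $t$-clustering with at most two clusters per marked node, so $m=O(n/s)$. Apply Lemma 4 with $\varepsilon=s/(2k)$.

(c) By (b), we may assume $1\le s\le k$. Use the same clustering. If $s<2m$, then $s^2=O(n)$ and (b) already gives the bound. Otherwise, put $\Delta=\lfloor s/(2m)\rfloor\ge1$. Run Alg. 1 with $\varepsilon=0$ but with total budget $K=k+m\Delta$, and require $|P_e|+i_e$ to be a multiple of $\Delta$ on every arc.

Rounding up the budgets of an optimal support costs less than $\Delta$ per arc, so the program still attains at least $\mathrm{OPT}_k$. The output has at most $K+t\le k+s$ nodes. Each envelope needs to be computed only up to $\min\{|F_e|,K\}$, which takes $O(n\log k)$ time in total. Sampling at spacing $\Delta$ preserves concavity and leaves sequences of length $O(k/\Delta)$. The dynamic program therefore takes time $O(mk/\Delta)=O(n^2k/s^3)$. ∎

If the budget $k$ is strict and $s\le k-2$, one can run the algorithm with $k-s$ in place of $k$. The result has at most $k$ nodes and is as good as every subtree with $k-s$ nodes.

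### E. Application to CS recovery

Since no error is lost, the textbook analysis of iterative hard thresholding [19] applies directly. Let $x$ be supported on a rooted set with at most $k$ nodes, and let $z=Ax+\eta$ be noisy measurements. Starting from $\widehat x_0=0$, set
$$v=\widehat x_i+A^T(z-A\widehat x_i),\qquad \widehat x_{i+1}=v_{\widehat\Omega},$$
where $\widehat\Omega$ is a lossless projection of $v$ with slack $s$ and $p=2$.

**Corollary 1.** *Suppose $\big|\|Au\|_2^2-\|u\|_2^2\big|\le\delta\|u\|_2^2$ for all $u$ supported on a rooted set with at most $3k+2s$ nodes. Then*
$$\|\widehat x_{i+1}-x\|_2\le2\delta\|\widehat x_i-x\|_2+2\sqrt{1+\delta}\,\|\eta\|_2 .$$

*Proof:* Put $u=\widehat x_{i+1}-x$. By (1), $\|v-\widehat x_{i+1}\|_2\le\|v-x\|_2$. Expanding the squares gives
$$\|u\|_2^2\le2\langle v-x,u\rangle=2\langle(I-A^TA)(\widehat x_i-x),u\rangle+2\langle\eta,Au\rangle .$$
The supports of $x$, $\widehat x_i$, and $\widehat x_{i+1}$ lie in one rooted set with at most $3k+2s$ nodes. Bound both terms using the hypothesis and divide by $\|u\|_2$. ∎

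## IV. A Lower Bound on the Slack

We now show that a slack of $o(\log k)$ does not make the problem easy. A long path can store an arbitrary sequence in its prefix sums, but a balanced tree has no long paths. We store each sequence in a trie instead, so that the number of nodes spent on reaching an entry encodes its index.

**Theorem 2.** *Let $L\ge4$, $W\ge1$, and let $s$ be an integer with $0\le s\le\log L$. From an instance of MAXTRIPLE, one can construct a perfect binary tree with*
$$n\le L\cdot2^{O(\sqrt{(s+1)\log L})}$$
*nodes, nonnegative integer weights bounded by $(nW)^{O(1)}$, and a budget $k\ge L$, such that every lossless projection with slack $s$ reveals an optimal triple. Construction and decoding take $O(n)$ time.*

*Proof:* Put $\beta=\lceil\sqrt{(s+1)\log L}\,\rceil$, $B=2^\beta\ge4$, $q=\lceil(\log L)/\beta\rceil$, and $U=64B$. Write each index in $\{0,\dots,L-1\}$ with $q$ digits in base $B$.

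*A tree of stars.* Form a trie whose root, at level $-1$, has three children $(\nu)$ for $\nu\in\{0,1,2\}$. At level $t\ge1$ it has a node $(\nu,u_1,\dots,u_t)$ for each $\nu$ and each prefix $u_1\cdots u_t$ of an index. A node at level $q$ is *terminal* and represents one entry $a^\nu_i$. Give each trie node a size
$$z=\begin{cases}U&\text{at levels }-1\text{ and }0,\\ U(1+u_tB^{q-t})&\text{at levels }1\le t<q,\\ U(1+u_q)+4^\nu&\text{at level }q.\end{cases}$$
Replace the trie node by a star consisting of a *gate* and its $z-1$ children. The gates of its at most $B$ trie children hang from distinct non-gate nodes of this star, which we call *ports*. Let $G$ be the resulting tree, and let $N=|G|$.

The stars on the three trie paths to $a^0_{i_0},a^1_{i_1},a^2_{i_2}$ contain $3q+4$ gates and
$$U(3q+4+i_0+i_1+i_2)+21\tag{7}$$
nodes. If $i_0+i_1+i_2=L-1$, we call their union *valid*. Every valid set has $M=U(3q+3+L)+21$ nodes.

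*Weights.* Let $R=N(W+1)+1$. Each non-gate node gets weight $R^4+R^3$. The gate of a star of size $z$ gets weight $R^4-(z-1)R^3-R$. A terminal gate representing $a^\nu_i$ gets an additional $a^\nu_i-R^2$. All weights are positive because $z-1\le R-2$. A rooted set $S$ of $G$ then has weight
$$R^4|S|-R^3\,\mathrm{miss}(S)-R^2\,\mathrm{term}(S)-R\,\mathrm{gates}(S)+\mathrm{sum}(S).$$
Here $\mathrm{miss}(S)$ counts the nodes outside $S$ in stars whose gate is in $S$. The quantities $\mathrm{term}(S)$ and $\mathrm{gates}(S)$ count the terminal gates and all gates in $S$, and $\mathrm{sum}(S)$ adds the entries represented in $S$. These four integers lie in $[0,R-1]$. Hence rooted sets are ordered by weight according to the lexicographic order of
$$\big(|S|,\,-\mathrm{miss}(S),\,-\mathrm{term}(S),\,-\mathrm{gates}(S),\,\mathrm{sum}(S)\big).\tag{8}$$

*Making the tree binary.* For each node $v$ of $G$ with $c\ge1$ children, replace the edges to the children by a *connector*. Take a binary tree with $c$ leaves and $c-1$ branching nodes. Replace each leaf by a path of $s+1$ nodes whose last node is a child of $v$. Attach the result below $v$ through one further node. All new nodes have weight zero.

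Counting the children but not $v$, the connector has $c(s+2)$ nodes. Reaching $c'\ge1$ of the children requires at least $1+(c'-1)+c'(s+1)=c'(s+2)$ of these nodes. The connectors are disjoint, so every nonempty rooted set $\Omega$ satisfies
$$|\Omega|\ge1+(s+2)(|\Omega\cap G|-1).\tag{9}$$
Set $k=1+(s+2)(M-1)$. A valid set contains all or none of the children of each of its nodes. It therefore extends to a rooted set with exactly $k$ nodes.

*Height.* In the connector of a non-terminal gate, let the first branching separate the ports from the other children, and use a balanced tree on each side. For a terminal gate, use one balanced tree.

A port then lies at most $\beta+s+3$ levels below its gate, and the next gate lies $s+2$ levels below the port. So a gate at trie level $t$ has depth at most $(t+1)(\beta+2s+5)$. Its star has size $z\le2UB^{q-t+1}$, so every node of the star lies at most $(q-t+2)\beta+s+10$ levels lower. Since $q(s+1)=O(\beta)$, the height is at most
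$$(q+3)\beta+O(q(s+1))=\log L+O(\beta).$$
Padding with zero-weight nodes gives a perfect binary tree of the claimed size and preserves (9).

*Decoding.* Let $\widehat\Omega$ be a lossless projection with slack $s$, and put $S=\widehat\Omega\cap G$. This set is rooted in $G$, and (9) gives $|S|\le M$. It weighs at least as much as the best valid set. So its vector (8) is lexicographically at least $(M,0,-3,-(3q+4),V)$, where $V$ is the optimum of the MAXTRIPLE instance.

It follows that $|S|=M$, that $S$ is a union of whole stars, and that at most three of these stars are terminal. Let $n_\nu$ count the terminal stars for sequence $\nu$. Counting nodes modulo 64 gives
$$n_0+4n_1+16n_2\equiv21\pmod{64},\qquad n_0+n_1+n_2\le3 .$$
The only solution is $n_0=n_1=n_2=1$.

The three corresponding trie paths already contain $3q+4$ gates, so $S$ contains no other star. By (7), the three indices sum to $L-1$. Finally, $\mathrm{sum}(S)\ge V$, so they form an optimal triple. ∎

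For $p=1$, the weights are the signal itself. For other fixed $p$, approximate their $p$-th roots so that the total perturbation of the weights is below $1/2$. By integrality, a lossless projection of that signal still weighs at least $\mathrm{OPT}_k$ in the original weights.

**Corollary 2.** *Let $\sigma>0$ be a sufficiently small constant, and let $\alpha\ge1$. If lossless projection with slack $\sigma\log k$ on perfect binary trees takes $O(n^\alpha)$ time, then MAXTRIPLE takes $O(L^{\alpha(1+O(\sqrt\sigma))})$ time. With slack $o(\log k)$, and in particular for exact projection, the bound becomes $L^{\alpha+o(1)}$.*

*Proof:* Apply Theorem 2 with $s=\lceil2\sigma\log L\rceil$. For large $L$ we have $k\le n\le L^{1+O(\sqrt\sigma)}\le L^2$, so $\sigma\log k\le s$. For slack $o(\log k)$, the bound $k\ge L$ allows $\sigma$ to tend to zero as $L$ grows. ∎

Now assume that, for some $\gamma>0$, MAXTRIPLE with polynomially bounded entries has no $O(L^{1+\gamma})$-time algorithm. This is much weaker than the quadratic hypothesis refuted in [9]. Corollary 2 then excludes near-linear time with slack $\sigma\log k$ for some $\sigma>0$, while Theorem 1(a) achieves linear time with slack $(1+o(1))\log k$. Under this assumption, our slack on perfect binary trees is optimal up to a constant factor. The best constant remains open.
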